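\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OF}{O_{\mathcal F}}
\newcommand{\KL}{\mathrm{KL}}

\title[Endogenous frontiers with small or zero inefficiency]{Maximum Likelihood in Endogenous Stochastic Frontier Models When Inefficiency May Be Small or Absent}
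\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the maximum likelihood estimator of the endogenous stochastic frontier model of Centorrino and P\'erez-Urdiales, with exponential scaling, without assuming that the inefficiency variance is positive or that the remaining parameters are first-order identified. We determine the Hellinger distance between any two parameter values up to constants. This gives a risk bound for every sample size, uniform over the parameter space, and the optimal rate for the dependence parameter at zero as inefficiency fades. With positive inefficiency, we correct the limit law previously stated for this estimator. With no inefficiency, a case left open, the rate of convergence is itself random: the estimated inefficiency scale has exact order $n^{-1/2}$, $n^{-1/4}$ or $n^{-1/6}$, each with positive probability. We obtain the joint limit law of all the parameters in each case, and that of the likelihood ratio statistic.
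\end{abstract}

\maketitle

\section{Introduction}

Producers who know something about their own inefficiency can be expected to choose their inputs accordingly. \citet{cpu}, henceforth CPU, give a closed-form likelihood for this situation. Conditionally on a vector of control functions, their inefficiency term is folded normal, with scale $\sigma_U$ and dependence parameter $\rho_U$. It is multiplied by a function of environmental variables with coefficient $\delta$. The main result of CPU, their Theorem 2.1, concerns the maximum likelihood estimator (MLE) at $\rho_U=0$. It states that $\hat\rho_U=O_P(n^{-1/4})$ and gives a limit law.\footnote{All statements about CPU refer to the arXiv version of March 2021. We have not compared it with the journal version.}

That theorem assumes that all the other parameters are first-order identified. This excludes $\sigma_U=0$, which CPU leave as an open problem, and the theorem says nothing about small $\sigma_U$. Both cases matter: their estimates of $\sigma_U^2$ lie between $0.01$ and $0.09$, and they test $\sigma_U=0$ while noting that the null distribution is unknown. At $\sigma_U=0$ three difficulties occur together. The pair $(\delta,\rho_U)$ is unidentified, the likelihood is even in $\rho_U$, and the score for $\sigma_U$ is collinear with that of the intercept when $(\delta,\rho_U)=0$.

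In this paper, we remove the first-order identification assumption. We obtain three results.

First, an explicit transformation of the parameters is estimated with mean squared error at most $C/n$, for all $n$ and all true values (Theorem \ref{thm:rate}). At $\rho_U=0$, the optimal rate for $\rho_U$ is $(n\sigma_U^2)^{-1/4}$ as long as $n\sigma_U^6\to\infty$. We also find the optimal rate below this threshold. It tends to zero exactly when $\sqrt n\,\sigma_U(\sigma_U^2+|\delta|)\to\infty$.

Second, when $\sigma_U>0$ the assumption of CPU can be proved from conditions on the frontier and the instruments. Their rate is then correct, but their limit law is not when $\rho_U$ has more than one component. Theorem \ref{thm:pos} gives the correct law.

Third, and this is the main result, we obtain the limit law of the MLE at $\sigma_U=0$ (Theorem \ref{thm:zero}). No deterministic normalization describes it. The exact orders of the estimators are those in one of the following columns, and each column has positive limiting probability.
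\[
\begin{array}{c|ccc}
\hat\sigma_U & n^{-1/2} & n^{-1/4} & n^{-1/6}\\ \hline
|\hat\delta|+|\hat\rho_U|^2 & 1 & n^{-1/4} & n^{-1/3}
\end{array}
\]
In the middle column the usual Gaussian limit of the likelihood determines neither $\hat\sigma_U$ nor its rate. They are determined by terms of order $n^{-1/4}$ in the log-likelihood.

The closest earlier result is that of \citet{lee}, who found the rate $n^{-1/6}$ at $\sigma_U=0$ in the classical model, where $\delta$ and $\rho_U$ are absent. \citet{rot} treat identified models whose information matrix has nullity one, and \citet{abs} construct tests when the nullity is larger. \citet{cpbw} consider a binary endogenous variable, again with $\sigma_U>0$. \citet{zhang} studies vanishing inefficiency in short panels with errors independent of the inputs. \citet{ks} observed that the regression function does not identify mean inefficiency at $\delta=0$. To our knowledge, Theorems \ref{thm:rate} and \ref{thm:zero} are new. Theorem \ref{thm:pos}, once its conditions are verified, is an instance of the cone theory of \citet{chernoff} and \citet{andrews}; see \citet{concordet} for cones of low-rank semidefinite matrices.

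Several of our tools are borrowed. The centering of the intercept and variance is that of \citet{azzalini}. Likelihood ratio limits under loss of identification are described through limits of normalized scores by \citet{dcg} and \citet{ls}, and \citet{cw} obtain a maximum of competing terms similar to ours. Factoring a singular log-likelihood ratio into monomials and regular functions is central to \citet{watanabe}. Bounding distances between densities from below by an argument along sequences is common for mixtures \citep{hn,do}. The use of a lower-order term of the criterion to locate an estimator appears in \citet{radchenko}.

Section \ref{sec:model} presents the model and the results on identification, estimation and technical efficiency. Section \ref{sec:concl} concludes. Proofs are in Appendix \ref{app}.

\section{Statistical Model}\label{sec:model}

Let $Y$ be log output, $X\in\R^p$ the inputs, $Z\in\R^k$ the environmental variables, and $W$ the instruments, with $p,k\ge1$. Put $R=(X',Z')'$ and $d=p+k$. As in CPU, all of $R$ is endogenous. We use the exponential scaling function of their simulations and application.

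\begin{assumption}\label{a:model}
The observations are iid and satisfy
\begin{gather*}
R=\Gamma W+\eta,\qquad \eta=\Sigma^{1/2}e,\qquad T=\bigl|r'e+(1-|r|^2)^{1/2}\zeta_2\bigr|,\\
Y=m(X,\beta)+c'\eta+s\zeta_1-U,\qquad U=\sigma\exp(Z'\delta)\,T,
\end{gather*}
where $(e,\zeta_1,\zeta_2)$ is standard normal and independent of $W$, and $m(X,\beta)=\beta_0+m_1(X,\beta_1)$.
\end{assumption}

In the notation of CPU, $\sigma=\sigma_U$ and $\rho_U=D_\eta^{-1}\Sigma^{1/2}r$, where $D_\eta$ is the diagonal matrix of standard deviations of $\eta$. The likelihood depends on $r$ only through $A=rr'$. We write $\nu=(\delta,A)$, use the Euclidean (Frobenius) norm $|\cdot|$, and set
\[
\cK=\{(\delta,rr'):\delta\in\R^k,\ r\in\R^d\},\qquad
\cN=\{(\delta,rr'):|\delta|\le\bar\delta,\ |r|\le\bar r\},
\]
for fixed $\bar\delta>0$ and $0<\bar r<1$.

\begin{assumption}\label{a:space}
The parameter space $\Theta$ is defined by $\sigma\in[0,\bar\sigma]$, $\nu\in\cN$ and $(\Gamma,\Sigma,\beta,c,s^2)\in\Theta_1$. Here $\bar\sigma>0$, and $\Theta_1$ is a compact set on which $\Sigma$ is positive definite and $s^2>0$. The vector $W$ has a fixed law and contains a constant, $E[WW']$ is nonsingular, and $E\exp(t|W|)<\infty$ for all $t$.
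\end{assumption}

\begin{assumption}\label{a:rank}
One of the following holds throughout $\Theta_1$.
\begin{itemize}
\item[(a)] $m_1(X,\beta_1)=X'\beta_1$, and $Var(\Gamma W)$ is nonsingular.
\item[(b)] $\Gamma W$ has a Lebesgue density. The function $m_1$ is smooth in $\beta_1$ on a closed ball containing the admissible values, and each of its derivatives of order $j\ge0$ is bounded there by $C_j\exp(C_j|X|)$. Up to Lebesgue null sets, $m(\cdot,\beta)$ determines $\beta$, and the components of $\nabla_\beta m(\cdot,\beta)$ are linearly independent.
\end{itemize}
\end{assumption}

Part (a) is the Cobb--Douglas frontier with the usual rank condition. Part (b) covers translog and nonlinear frontiers. Assumptions \ref{a:model}--\ref{a:rank} are maintained throughout.

Let $\kappa=\sqrt{2/\pi}$ and $\kappa_3=\kappa(4/\pi-1)>0$ be the mean and third cumulant of the standard half-normal law. We work with the centered parameters
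\[
\alpha=\beta_0-\kappa\sigma,\qquad \tau^2=s^2+(1-\kappa^2)\sigma^2,\qquad
\vartheta=(\Gamma,\Sigma,\alpha,\beta_1,c,\tau^2),\qquad \theta=(\vartheta,\sigma,\nu).
\]
Let $\PP_\theta$ be the law of one observation, and $\ell(\theta)$ the log-density of $(Y,R)$ given $W$. The density of $T$ given $e$ is
\begin{equation}\label{eq:T}
\frac{2}{\sqrt{2\pi v}}\exp\Bigl(-\frac{t^2+e'Ae}{2v}\Bigr)\cosh\Bigl(\frac{t\sqrt{e'Ae}}{v}\Bigr),\qquad t\ge0,\quad v=1-\tr A.
\end{equation}
This is a density for every positive semidefinite $A$ with $\tr A<1$. Derivatives in $A$ refer to this extension, and are defined in every symmetric direction by continuity from its interior.

\subsection{Identification}

Define
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\bigl(\vartheta,\ \sigma\nu,\ \sigma|\nu|^2,\ \sigma^3\bigr),\qquad
\Delta(\theta,\tilde\theta)=|\Psi(\theta)-\Psi(\tilde\theta)|.
\end{equation}
Let $H$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities. Let $\KL$ be the Kullback--Leibler divergence.

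\begin{proposition}\label{prop:id}
\leavevmode
\begin{itemize}
\item[(i)] Every $\theta\in\Theta$ with $\sigma>0$ is globally identified, and the information matrix of $(\vartheta,\sigma,\delta,A)$ at $\theta$ is nonsingular.
\item[(ii)] There are constants $c_0,C>0$ such that, for all $\theta,\tilde\theta\in\Theta$,
\[
c_0\,\Delta^2(\theta,\tilde\theta)\le H^2(\PP_\theta,\PP_{\tilde\theta})\le \KL(\PP_\theta,\PP_{\tilde\theta})\le C\,\Delta^2(\theta,\tilde\theta).
\]
\end{itemize}
\end{proposition}

Part (i) implies Assumption 2.4 of CPU whenever $\sigma>0$. Part (ii) describes how identification is lost as $\sigma\to0$. The leading effect of inefficiency on the regression function reveals only the product $\sigma\nu$. The two factors can be separated through the next term of the regression function, of size $\sigma|\nu|^2$, or through skewness, of size $\sigma^3$.

\subsection{Estimation and Inference}

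Let $\ell_n$ be the sample log-likelihood, and $\hat\theta_n=(\hat\vartheta_n,\hat\sigma_n,\hat\nu_n)$ any measurable maximizer over $\Theta$. Write $\hat\nu_n=(\hat\delta_n,\hat A_n)$. The associated $\hat\rho_U$ is defined up to sign.

\begin{theorem}\label{thm:rate}
\leavevmode
\begin{itemize}
\item[(i)] There is a constant $C$ such that $E_{\theta_0}\Delta^2(\hat\theta_n,\theta_0)\le C/n$ for all $n\ge1$ and $\theta_0\in\Theta$.
\item[(ii)] Let the true values $\theta_n$ have $\rho_U=0$, scale $\sigma_n$, coefficient $\delta_n$, and remaining components in a compact subset of the interior of $\Theta_1$. With $1/0=\infty$, put
\[
\varrho_n=\begin{cases}
(n\sigma_n^2)^{-1/4} & \text{if } n\sigma_n^6\to\infty,\\
\min\bigl\{1,\ (n\sigma_n^2)^{-1/4}+(n\sigma_n^2|\delta_n|^2)^{-1/2}\bigr\} & \text{if } n\sigma_n^6=O(1).
\end{cases}
\]
Then $\hat\rho_U=O_P(\varrho_n)$. This rate is locally minimax: there are $c_0>0$ and $\tilde\theta_n\in\Theta$ with $\Delta(\theta_n,\tilde\theta_n)=O(n^{-1/2})$ such that, for large $n$, every estimator of $|\rho_U|$ errs by at least $c_0\varrho_n$ with probability at least $c_0$ under $\theta_n$ or under $\tilde\theta_n$.
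\end{itemize}
\end{theorem}

We turn to limit laws at a fixed $\theta_0$. Write $x_+=\max\{x,0\}$. Let $\lambda_{\max}$ be the largest eigenvalue of a symmetric $d\times d$ matrix $\mathbb M$ with independent $N(0,1)$ entries on the diagonal and $N(0,1/2)$ entries above it.

\begin{theorem}\label{thm:pos}
Let $\rho_{U,0}=0$ and $\sigma_0>0$, and let the true value of $\theta_1=(\vartheta,\sigma,\delta)$ be interior. Let $\cI$ be the information matrix of $(\theta_1,A)$, and $(\cZ_1,\cZ_A)\sim N(0,\cI^{-1})$. Let $\hat A$ be the almost surely unique point of $\{rr':r\in\R^d\}$ closest to $\cZ_A$ in the norm defined by $\cI_{AA}-\cI_{A1}\cI_{11}^{-1}\cI_{1A}$. Then
\[
\sqrt n\begin{pmatrix}\hat\theta_{1,n}-\theta_{1,0}\\ \hat A_n\end{pmatrix}
\xrightarrow{d}
\begin{pmatrix}\cZ_1-\cI_{11}^{-1}\cI_{1A}(\hat A-\cZ_A)\\ \hat A\end{pmatrix}.
\]
If the frontier is linear and $\delta_0=0$, the likelihood ratio statistic for $\rho_U=0$ converges in distribution to $(\lambda_{\max})_+^2$.
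\end{theorem}

Theorem 2.1 of CPU describes the limit of $\sqrt n\hat\rho_U\hat\rho_U'$ as the projection of a Gaussian matrix on the matrices with nonnegative entries. With positive probability that Gaussian matrix is positive definite and has positive entries. It is then its own projection, and has rank $d$. A weak limit of $\sqrt n\hat\rho_U\hat\rho_U'$ has rank at most one, so that description fails for $d\ge2$.

Now let $\sigma_0=0$, and evaluate $e$ and $\eta$ at the true parameters. For $\nu=(\delta,A)$, put
\[
Q_A=e'Ae-\tr A,\qquad \mu_A=E_A[T\mid e],\qquad F_\nu=\exp(Z'\delta)\mu_A-\kappa .
\]
Expanding the folded normal mean gives $F_\nu=\kappa(P_\nu+K_\nu)+O(|\nu|^3)$, where
\begin{align*}
P_\nu&=Z'\delta+\tfrac12Q_A,\\
K_\nu&=\tfrac12(Z'\delta)^2+\tfrac12(Z'\delta)Q_A-\tfrac1{24}\bigl\{(e'Ae)^2-6(e'Ae)\tr A+3(\tr A)^2\bigr\}.
\end{align*}
Let $S=\nabla_\vartheta\ell(\theta_0)$, and let $\xi=\{Y-m(X,\beta)-c'\eta\}/\tau$, evaluated at $\theta_0$. Thus $\xi$ is standard normal and independent of $(W,R)$. Define
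\begin{gather*}
f_\nu=-\xi F_\nu,\qquad u_x=-\kappa\xi P_x,\qquad q_x=-\kappa\xi K_x,\\
b_x=(1-\kappa^2)(\xi^2-1)P_x,\qquad h=-\tfrac16\kappa_3(\xi^3-3\xi).
\end{gather*}
The limit of the local model is the union $\cW$ of three cones, in which the vector $a$ is unrestricted:
\begin{align*}
\cW_2&=\{a'S+tf_\nu:\ t>0,\ \nu\in\cN\setminus\{0\}\},\\
\cW_4&=\{a'S+u_x:\ x\in\cK\},\\
\cW_6&=\{a'S+u_x+th:\ x\in\cK,\ t>0\}.
\end{align*}
We show in the proof that they are disjoint and that each element has unique coordinates. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\PP_{\theta_0})$. Let $\G$ be the centered Gaussian process with $Cov(\G(w),\G(\tilde w))=Cov_{\theta_0}(w,\tilde w)$, and put
\[
J(w)=\G(w)-\tfrac12\|w\|^2 .
\]

\begin{theorem}\label{thm:zero}
Let $\sigma_0=0$, with $\vartheta_0$ in the interior of $\Theta_1$. Almost surely $J$ has a unique maximizer $\hat w$ on $\cW$, whose coordinates we denote by $\hat a,\hat t,\hat\nu,\hat x$. The log-likelihood processes and $\G$ can be constructed on one probability space so that, almost surely, $\sqrt n(\hat\vartheta_n-\vartheta_0)\to\hat a$ and the following hold.
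\begin{itemize}
\item[(i)] If $\hat w\in\cW_2$, then $n^{1/2}\hat\sigma_n\to\tau_0\hat t$ and $\hat\nu_n\to\hat\nu$.
\item[(ii)] If $\hat w\in\cW_4$, then $n^{1/4}\hat\sigma_n\to\tau_0\hat y$ and $n^{1/4}\hat\nu_n\to\hat x/\hat y$. Here $\hat y$ is the unique maximizer on $(0,\infty)$ of
\[
\varphi(y)=\Lambda(q_{\hat x})\,y^{-1}+\Lambda(b_{\hat x})\,y+\Lambda(h)\,y^3,\qquad \Lambda(w)=\G(w)-\langle\hat w,w\rangle .
\]
\item[(iii)] If $\hat w\in\cW_6$, then $n^{1/6}\hat\sigma_n\to\tau_0\hat t^{\,1/3}$ and $n^{1/3}\hat\nu_n\to\hat x/\hat t^{\,1/3}$.
\end{itemize}
The limits in (i)--(iii) are almost surely nonzero, and each of the three cases has positive probability.

The likelihood ratio statistic for $\sigma=0$ converges in distribution to $2J(\hat w)-2\max_aJ(a'S)$. For a linear frontier this limit is
\begin{equation}\label{eq:LR}
\max\Bigl\{\sup_{\nu\in\cN\setminus\{0\}}\frac{\G(f_\nu^\perp)_+^2}{\|f_\nu^\perp\|^2},\ \ \chi^2_k+(\lambda_{\max})_+^2+\zeta_+^2\Bigr\}.
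\end{equation}
Here $\perp$ denotes the residual from projection on $S$, and $\chi_k^2$, $\lambda_{\max}$ and $\zeta\sim N(0,1)$ are mutually independent functions of $\G$.
\end{theorem}

The rate in (ii) has a simple explanation. The limit criterion fixes $\hat\sigma_n\hat\nu_n$ at order $n^{-1/2}$, but favors making both $\hat\nu_n$ and $\sqrt n\hat\sigma_n^3$ vanish. The two resulting losses in log-likelihood have orders $1/(\sqrt n\hat\sigma_n)$ and $\sqrt n\hat\sigma_n^3$, and they balance at $\hat\sigma_n\asymp n^{-1/4}$.

Formula \eqref{eq:LR} shows that the mixture $\frac12\chi_0^2+\frac12\chi_1^2$, which CPU use provisionally, does not give valid critical values in this model. Since $\lambda_{\max}\ge\mathbb M_{11}$, the limit stochastically dominates the mixture $\frac14\chi^2_k+\frac12\chi^2_{k+1}+\frac14\chi^2_{k+2}$. Already for $k=1$, the latter exceeds the nominal $5\%$ critical value $2.706$ with probability above $0.26$.

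\subsection{Technical Efficiency}

The mean efficiency loss satisfies
\[
1-E_\theta[\exp(-U)]=\sigma E_\theta[\exp(Z'\delta)T]+O(\sigma^2)
\]
uniformly on $\Theta$, and the coefficient of $\sigma$ is continuous and positive. When all producers are efficient, the estimated mean loss therefore has the same random order as $\hat\sigma_n$. In particular, it is strictly positive with probability tending to one. The frontier level is affected as well, since the error in its estimated intercept is $\kappa\hat\sigma_n+O_P(n^{-1/2})$. The slopes $\beta_1$ remain $\sqrt n$-consistent uniformly over $\Theta$, by Theorem \ref{thm:rate}.

\section{Conclusions}\label{sec:concl}

The asymptotic theory of the MLE in the endogenous stochastic frontier model does not require positive inefficiency. The transformation \eqref{eq:Psi} governs its accuracy over the whole parameter space, and at zero inefficiency three regimes with different rates coexist.

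The rates are uniform, but the limit laws are stated at fixed parameter values. We have not treated other scaling functions, or variables that enter both $X$ and $Z$. In the latter case part of $\sigma\delta$ is absorbed by the frontier, and the rates may differ.

\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}

\section{Main Proofs}\label{app}

\subsection{Smoothness of the log-likelihood}\label{app:smooth}

We embed $\Theta$ in a compact convex set $\Theta^+$ with nonempty interior. Let $\Gamma,\alpha,\beta_1,c$ range over balls, let $\nu$ range over the convex hull of $\cN$, and require, for a small $c_0>0$,
\[
c_0I\le\Sigma\le c_0^{-1}I,\qquad \sigma\ge0,\qquad c_0+(1-\kappa^2)\sigma^2\le\tau^2\le c_0^{-1}.
\]
Shrinking $\sigma$ or $\nu$ towards zero does not leave $\Theta^+$.

\begin{lemma}\label{lem:smooth}
The function $\ell$ is smooth on $\Theta^+$. Each derivative is bounded on $\Theta^+$ by $C\mathcal E^C$, where $\mathcal E=(1+|Y|+|W|)\exp|R|$ and $C$ depends on the order. Every moment of $\mathcal E$ under $\PP_\theta$ is bounded over $\theta\in\Theta^+$.
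\end{lemma}

\begin{proof}
The claim about $\mathcal E$ follows from the assumptions, and the Gaussian first stage is immediate. Write the density of $Y$ given $(W,R)$ as $\int_0^\infty\exp\Upsilon(t,\theta)\,dt$, where $\exp\Upsilon$ is \eqref{eq:T} times the normal density of $Y$ given $T=t$. The derivatives of positive order of
\[
\log\cosh\sqrt x=\sum_{j\ge1}\log\bigl\{1+x\pi^{-2}(j-1/2)^{-2}\bigr\}
\]
are bounded on $[0,\infty)$. Hence each derivative of $\Upsilon$ in $\theta$ is bounded by $C\mathcal E^C(1+t)^C$. Also $\Upsilon\le C\mathcal E^C-t^2/4$ everywhere, and $\Upsilon\ge-C\mathcal E^C$ for $t\le1$. This bounds $|\ell|$ and allows differentiation under the integral. The probability density in $t$ proportional to $\exp\Upsilon$ is at most $\exp(2C\mathcal E^C-t^2/4)$. Splitting the integral at $t^2=16C\mathcal E^C$ shows that each of its moments is bounded by a polynomial in $\mathcal E$. The derivatives of the log-density are polynomials in moments of derivatives of $\Upsilon$ under this density, and the bound follows.
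\end{proof}

Let $\cF$ be the set of functions $\sum_{|j|\le5}\int\partial^j\ell(\theta)\,d\pi_j(\theta)$, where the $\pi_j$ are signed measures on $\Theta^+$ whose total variations sum to at most one. We write $\OF(a)$ for an element of $Ca\cF$. Taylor remainders in integral form are of this type. By Lemma \ref{lem:smooth}, each moment of the elements of $\cF$ is bounded uniformly over $\Theta^+$.

Let $\G_n$ be the centered empirical process, and $\Xi_n=\sup_\cF|\G_n|$. A Sobolev Hilbert space of high enough order on $\Theta^+$ embeds continuously in $C^5(\Theta^+)$. By Lemma \ref{lem:smooth}, $\ell(\cdot)$ is a random element of that space with uniformly bounded second moment. Therefore
\begin{equation}\label{eq:Xi}
\sup_n\sup_{\theta_0\in\Theta}E_{\theta_0}\Xi_n^2<\infty .
\end{equation}
For fixed $\theta_0$, the central limit theorem in Hilbert space and Skorokhod's representation give versions with
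\begin{equation}\label{eq:sko}
\sup_\cF|\G_n-\G|\to0\quad\text{and}\quad\sup_\cF|\G|<\infty\qquad\text{almost surely},
\end{equation}
where $\G$ is linear on the span of $\cF$. Since $\ell_n(\theta)=nE_{\theta_0}\ell(\theta)+\sqrt n\,\G_n\ell(\theta)$, they also give versions of the log-likelihood.

\subsection{Linear independence of the regression effects}

Fix an admissible $\vartheta$. Let $\cL$ be the span of the components of $\nabla_\beta m(X,\beta)$ and $\eta$. Functions are identified when they agree almost surely.

\begin{lemma}\label{lem:ind}
The components of $(\nabla_\beta m,\eta)$ are linearly independent, and $m(X,\beta)+c'\eta$ determines $(\beta,c)$. Moreover, let $\nu=(\delta,rr')$ and $\tilde\nu$ be distinct nonzero points of $\cN$, and let $x$ range over all pairs of a $k$-vector and a symmetric $d\times d$ matrix.
\begin{itemize}
\item[(i)] $P_x\in\cL$ only if $x=0$.
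\item[(ii)] Neither $K_\nu$ nor $F_\nu$ belongs to $\cL+\{P_x\}$.
\item[(iii)] $F_\nu$ and $F_{\tilde\nu}$ are linearly independent modulo $\cL$.
\item[(iv)] Let $\dot\nu=(\dot\delta,\dot A)$, where $\dot A=r\dot r'+\dot rr'$ if $r\ne0$, and $\dot A$ is any symmetric matrix if $r=0$. If $aF_\nu+\partial_\nu F_\nu[\dot\nu]\in\cL$, then $a=0$ and $\dot\nu=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Under either part of Assumption \ref{a:rank}, $Var(\Gamma W)$ is nonsingular, so the components of $(1,R,\eta)$ are linearly independent. This proves the first sentence under (a). Under (b), $(X,Z,\eta)$ has a density. An analytic function of $(Z,\eta)$ that almost surely equals a function of $X$ is then constant on a set of positive measure, by Fubini's theorem, and hence constant. This proves the first sentence under (b). It also shows that an analytic function of $(Z,\eta)$ in $\cL$ is affine in $\eta$. All the functions in (i)--(iv) are analytic in $(Z,\eta)$, so we may replace $\cL$ by the span of $(1,X,\eta)$.

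We fix $W$ and regard each function as a function of $e$. Then $Z'\delta$ is affine, and is nonconstant unless $\delta=0$. In (i), the quadratic term gives $A=0$, and linear independence of $(1,R,\eta)$ gives $\delta=0$.

An element of $\cL+\{P_x\}$ is a quadratic in $e$ whose linear coefficient does not depend on $W$. If $r\ne0$, $K_\nu$ has degree four. If $r=0$, then $K_\nu=(Z'\delta)^2/2$, whose linear coefficient is a nonzero vector times the nonconstant variable $E[Z'\delta\mid W]$. This proves (ii) for $K_\nu$.

For the remaining claims, recall that, with $v=1-|r|^2$,
\[
\mu_A=2\sqrt v\,\phi(r'e/\sqrt v)+r'e\,\{2\Phi(r'e/\sqrt v)-1\},\qquad E\mu_A=\kappa .
\]
Restrict to a line $e=t\omega$ in a generic direction $\omega$. If $r\ne0$, then $\mu_A$ and its derivative $\dot\mu$ in the direction $\dot r$ equal $|r'e|$ and $\sgn(r'e)\,\dot r'e$, up to errors $O(\exp(-c_0t^2))$. A linear combination of $F_\nu+\kappa$, $F_{\tilde\nu}+\kappa$ and $\partial_\nu F_\nu[\dot\nu]$ thus has the form
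\[
E_0(t)+\sgn(t)E_1(t)+O(\exp(-c_0t^2)),\qquad |t|\to\infty .
\]
Here $E_0$ and $E_1$ are sums of polynomials times real exponentials, and $E_0$ is exactly the sum of the terms with zero $r$. A nonzero sum of this kind cannot decay faster than every exponential on a half-line. If the combination is a polynomial $\Pi$, then $E_0\pm E_1=\Pi$. Hence $E_1=0$, $E_0=\Pi$, and the terms with nonzero $r$ sum to zero.

Suppose that $a(F_\nu+\kappa)+\tilde a(F_{\tilde\nu}+\kappa)$ is a polynomial in $e$. The terms with zero $r$ are exponentials with distinct nonzero exponents, so their coefficients vanish. The other functions are positive, so a nontrivial relation requires $a,\tilde a,r,\tilde r$ all to be nonzero. Then $E_1=0$ forces $\delta=\tilde\delta$, and so $a\mu_A+\tilde a\mu_{\tilde A}=0$. Taking expectations gives $\tilde a=-a$. Now $E_1=0$ gives $|r'\omega|=|\tilde r'\omega|$ for generic $\omega$, and so $\nu=\tilde\nu$, a contradiction. This proves (iii) and the rest of (ii).

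In (iv), the function $\exp(Z'\delta)\{(a+Z'\dot\delta)\mu_A+\dot\mu\}$ is a polynomial in $e$. If $r=0$, it equals $\kappa\exp(Z'\delta)(a+P_{\dot\nu})$ with $\delta\ne0$. Hence $a+P_{\dot\nu}=0$, which gives the claim. If $r\ne0$, the function vanishes, and $E_1=0$ gives $(a+Z'\dot\delta)r'e+\dot r'e=0$ for all $e$. Thus $\dot\delta=0$, $\dot r=-ar$ and $a\mu_A+\dot\mu=0$. Since $E\dot\mu=0$, we get $a=0$ and $\dot r=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:id}}

\emph{Part (i).} The first stage identifies $(\Gamma,\Sigma)$. Given $(W,R)$, the characteristic function of $Y$ is
\[
\exp(itM-s^2t^2/2)\,\psi(t),\qquad M=m(X,\beta)+c'\eta,\quad \psi(t)=E[\exp(-itU)\mid W,R].
\]
If $\sigma=0$, then $\psi=1$. If $\sigma>0$, integration by parts shows that $it\psi(t)$ converges, as $t\to\infty$, to the density of $U$ at zero, which is positive. The decay of the characteristic function therefore identifies $s^2$, and then the law of $M-U$. The upper endpoint of that law is $M$, which identifies $(\beta,c)$ by Lemma \ref{lem:ind}. The law of $U$ is then identified, and with it
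\begin{equation}\label{eq:U2}
E[U^2\mid W,R]=\sigma^2\exp(2Z'\delta)(1+Q_A).
\end{equation}
This shows whether $\sigma=0$. If $\sigma>0$, the exponential growth in $e$ gives $\delta$, the identity $EQ_A=0$ gives $\sigma$, and $A$ follows. If $\sigma=0$, we have still identified $\vartheta$.

Now let $\sigma>0$, and suppose that a directional derivative of the density vanishes. We mark such derivatives by dots. Integrating out $Y$ gives $\dot\Gamma=0$ and $\dot\Sigma=0$. Taking Fourier transforms in $Y$ gives
\[
(it\dot M-s\dot st^2)\psi(t)+\dot\psi(t)=0 .
\]
By the Riemann--Lebesgue lemma, $\dot\psi(t)\to0$. Hence $\dot s=0$, then $\dot M=0$, and then $\dot\psi=0$. Lemma \ref{lem:ind} gives $\dot\beta=0$ and $\dot c=0$. Differentiating \eqref{eq:U2} gives
\[
2(\dot\sigma/\sigma+Z'\dot\delta)(1+Q_A)+Q_{\dot A}=0 .
\]
The part that is odd in $e$ gives $\dot\delta=0$. The expectation gives $\dot\sigma=0$, and so $\dot A=0$.

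\medskip
\emph{An expansion at $\sigma=0$.} Fix $\vartheta$ in $\Theta^+$. Let $\varsigma=\sigma/\tau$ and $\xi=(Y-\alpha-m_1-c'\eta)/\tau$. The conditional characteristic function of $\xi$ is
\[
\exp(-t^2/2)\,\exp\{(1-\kappa^2)\varsigma^2t^2/2\}\,E\bigl[\exp\{-it\varsigma(\exp(Z'\delta)T-\kappa)\}\mid W,R\bigr].
\]
We expand in $\varsigma$ and invert, which the Gaussian factor permits. The ratio of the density at $(\vartheta,\sigma,\nu)$ to that at $(\vartheta,0,\nu)$ has Taylor expansion
\begin{equation}\label{eq:herm}
1-\varsigma\xi F_\nu+\tfrac12\varsigma^2(\xi^2-1)\{\exp(2Z'\delta)(1+Q_A)-1-2\kappa F_\nu\}+\varsigma^3h_\nu+\cdots,
\end{equation}
with $h_0=-\kappa_3(\xi^3-3\xi)/6$. The term in braces is $2(1-\kappa^2)P_\nu+O(|\nu|^2)$. In particular, the first two derivatives of $\ell$ in $\sigma$ vanish at $(\vartheta,0,0)$. Since $\ell^0(\vartheta)=\ell(\vartheta,0,\nu)$ is free of $\nu$, Taylor's formula gives
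\begin{equation}\label{eq:factor}
\ell(\theta)=\ell^0(\vartheta)+\sigma^3B(\vartheta,\sigma)+\sigma L(\vartheta,\sigma,\nu)[\nu],
\end{equation}
where
\[
B=\tfrac12\int_0^1(1-t)^2\,\partial_\sigma^3\ell(\vartheta,t\sigma,0)\,dt,\qquad
L=\int_0^1\!\!\int_0^1\partial_\sigma\partial_\nu\ell(\vartheta,t_1\sigma,t_2\nu)\,dt_1dt_2 .
\]
Both $B$ and $L$, and their first derivatives, are $\OF(1)$.

\medskip
\emph{Part (ii), upper bound.} Take $\theta,\tilde\theta\in\Theta^+$ with $\sigma\ge\tilde\sigma$, and write $\Delta=\Delta(\theta,\tilde\theta)$. Put $\lambda=\tilde\sigma/\sigma$, with $0/0=1$, and
\[
x=\sigma\nu-\tilde\sigma\tilde\nu=\sigma(\nu-\lambda\tilde\nu),\qquad z=\tilde\sigma(1-\lambda)|\tilde\nu|^2,\qquad t=\sigma^3-\tilde\sigma^3 .
\]
Since $\sigma|\nu|^2-\tilde\sigma|\tilde\nu|^2=-z+O(|x|)$, we have $\Delta\asymp|\vartheta-\tilde\vartheta|+|x|+z+t$. Since $t\ge\sigma\tilde\sigma(\sigma-\tilde\sigma)$, we also have $\tilde\sigma|\tilde\nu|(\sigma-\tilde\sigma)\le\sqrt{zt}$. For any continuously differentiable family of linear forms $L(\sigma,\nu)$,
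\begin{equation}\label{eq:key}
\bigl|\sigma L(\sigma,\nu)[\nu]-\tilde\sigma L(\tilde\sigma,\tilde\nu)[\tilde\nu]\bigr|
\le C(|L|_\infty+|\partial_\nu L|_\infty)(|x|+z)+|\partial_\sigma L|_\infty\sqrt{zt},
\end{equation}
where the suprema are over $[0,\sigma]$ and the convex hull of $\cN$. To see this, first move $\nu$ to $\lambda\tilde\nu$. This accounts for the term in $|x|$ and leads to $\tilde\sigma L(\sigma,\lambda\tilde\nu)[\tilde\nu]$. Then move the arguments of $L$ to $(\tilde\sigma,\tilde\nu)$, which accounts for the other two terms. The same steps, applied to \eqref{eq:factor} in integral form, give
\begin{equation}\label{eq:lip}
D:=\ell(\theta)-\ell(\tilde\theta)=\OF(\Delta).
\end{equation}
This conclusion is symmetric in $\theta$ and $\tilde\theta$. Consequently,
\[
\KL(\PP_{\tilde\theta},\PP_\theta)=E_{\tilde\theta}[\exp(D)-1-D]\le\tfrac12(E_{\tilde\theta}D^2+E_\theta D^2)\le C\Delta^2 .
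\]
The inequality $H^2\le\KL$ is standard.

\medskip
\emph{Part (ii), lower bound.} Suppose that $H/\Delta\to0$ along a sequence of pairs in $\Theta$. We omit the index and pass to subsequences freely, so both members of the pair converge. Their limits have the same law. By the proof of Part (i), either the limits coincide and have $\sigma>0$, or both have $\sigma=0$ and share the same $\vartheta$.

In the first case, the difference of the root densities divided by $|\theta-\tilde\theta|$ converges pointwise to a directional derivative of the root density. This derivative is nonzero by Part (i). Fatou's lemma gives $H\ge c_0|\theta-\tilde\theta|$, a contradiction because $\Delta\le C|\theta-\tilde\theta|$.

In the second case, we use that expectations of a function with bounded second moments differ by $O(H)$. Applied to $RW'$ and $RR'$, this gives $|\Gamma-\tilde\Gamma|+|\Sigma-\tilde\Sigma|=o(\Delta)$. By the upper bound on $\Theta^+$, we may therefore replace $(\tilde\Gamma,\tilde\Sigma)$ by $(\Gamma,\Sigma)$. Then $H^2$ is the expectation of the squared Hellinger distance between the conditional laws of $Y$. The common density of $R$ given $W$ has a positive limit. Along a subsequence, the conditional distance is thus $o(\Delta)$ for almost every $(W,R)$. The same holds for the differences of the first three conditional cumulants, which are
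\[
\alpha+m_1(X,\beta_1)+c'\eta-\sigma F_\nu,\qquad \tau^2+\sigma^2C_2(\nu),\qquad -\sigma^3\{\kappa_3+C_3(\nu)\}.
\]
Here $C_2$ and $C_3$ are smooth and vanish at $\nu=0$. Orders of magnitude are now pointwise in $(W,R)$.

Apply \eqref{eq:key} to $\sigma^3C_3(\nu)$. The corresponding $L$ and its first derivatives tend to zero, so the third cumulant gives $t=o(\Delta)$. Hence $\sqrt{zt}=o(\Delta)$, and \eqref{eq:key} applied to $\sigma^2C_2(\nu)$ gives $\tau^2-\tilde\tau^2=o(\Delta)$. The first cumulant gives
\begin{equation}\label{eq:mean}
G:=\sigma F_\nu-\tilde\sigma F_{\tilde\nu}
=(\alpha-\tilde\alpha)+(\beta_1-\tilde\beta_1)'\nabla_{\beta_1}m_1+(c-\tilde c)'\eta+o(\Delta),
\end{equation}
with $\nabla_{\beta_1}m_1$ and $\eta$ evaluated at the limit of $\vartheta$. If $|x|+z=o(\Delta)$, then $G=o(\Delta)$ by \eqref{eq:key}. Lemma \ref{lem:ind} would give $\vartheta-\tilde\vartheta=o(\Delta)$ and so $\Delta=o(\Delta)$. We may thus assume $|x|+z\asymp\Delta$.

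By \eqref{eq:mean}, whenever $\varepsilon\ge c_0\Delta$, every pointwise limit of $G/\varepsilon$ lies in $\cL$. Let $\nu^*$ and $\tilde\nu^*$ be the limits of $\nu$ and $\tilde\nu$. In each possible case we exhibit such an $\varepsilon$ and a limit outside $\cL$.
\begin{enumerate}
\item The limits are distinct and nonzero. Take $\varepsilon=\sigma+\tilde\sigma$ and use Lemma \ref{lem:ind}(iii).
\item Exactly one is zero, say $\tilde\nu^*$; the ordering of $\sigma$ and $\tilde\sigma$ is not used here. Take $\varepsilon=\sigma+\tilde\sigma|\tilde\nu|$. The limit is $aF_{\nu^*}-\kappa P_{\bar x}$ with $(a,\bar x)\ne0$. Use Lemma \ref{lem:ind}(i)--(ii).
\item They are equal and nonzero. Take $\varepsilon=\sigma-\tilde\sigma+\tilde\sigma|\nu-\tilde\nu|$. The limit is $aF_{\nu^*}+\partial_\nu F_{\nu^*}[\dot\nu]$ with $(a,\dot\nu)\ne0$. Near a nonzero point the matrices $rr'$ form a smooth manifold, so $\dot\nu$ has the form required in Lemma \ref{lem:ind}(iv).
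\item Both are zero. Take $\varepsilon=|x|+z$. We have $\sigma(F_\nu-F_{\lambda\tilde\nu})=\kappa P_x+o(|x|)$. The derivative of $\lambda\mapsto F_{\lambda\tilde\nu}/\lambda$ is $\kappa K_{\tilde\nu}+o(|\tilde\nu|^2)$, uniformly on $(0,1]$. Hence
\[
\sigma F_{\lambda\tilde\nu}-\tilde\sigma F_{\tilde\nu}=-\kappa\tilde\sigma(1-\lambda)K_{\tilde\nu}+o(z).
\]
The limit is $\kappa(P_{\bar x}-\bar zK_{\bar\nu})$, where $(\bar x,\bar z)\ne0$ and $\bar\nu\in\cK$ has unit norm. Use Lemma \ref{lem:ind}(i)--(ii) and the homogeneity of $K_\nu$.
\end{enumerate}
Each case gives a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Suppose that $\ell_n(\theta)\ge\ell_n(\theta_0)$, and write $\Delta=\Delta(\theta,\theta_0)$. By \eqref{eq:lip} and Proposition \ref{prop:id}, $0\le C\sqrt n\,\Xi_n\Delta-c_0n\Delta^2$. Hence
\begin{equation}\label{eq:basic}
\sqrt n\,\Delta(\theta,\theta_0)\le C\,\Xi_n .
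\end{equation}
Part (i) follows from \eqref{eq:Xi}.

For Part (ii), note that $|\rho_U|^2\asymp|A|$ on $\Theta$. Part (i) gives
\[
\hat\sigma_n|\hat A_n|=O_P(n^{-1/2}),\qquad \hat\sigma_n^3=\sigma_n^3+O_P(n^{-1/2}).
\]
If $n\sigma_n^6\to\infty$, then $\hat\sigma_n/\sigma_n\to1$ in probability, and the upper bound follows. Otherwise put $t_n=\sqrt n\sigma_n|\delta_n|$. Along a subsequence on which $t_n$ is bounded, $\varrho_n\asymp1$ and there is nothing to prove. If $t_n\to\infty$, then $\hat\sigma_n|\hat\nu_n|/(\sigma_n|\delta_n|)\to1$ in probability. Therefore
\[
\frac1{\hat\sigma_n}=\frac{\hat\sigma_n|\hat\nu_n|^2}{(\hat\sigma_n|\hat\nu_n|)^2}
=O_P\Bigl(\frac{\sigma_n|\delta_n|^2+n^{-1/2}}{\sigma_n^2|\delta_n|^2}\Bigr),
\]
and $|\hat A_n|=O_P(1/(\sqrt n\sigma_n)+t_n^{-2})=O_P(\varrho_n^2)$.

For the lower bound, keep $\vartheta$ unchanged and choose $\tilde\theta_n$ as follows, where $t_0$ is a large constant.
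\begin{itemize}
\item If $n\sigma_n^6\to\infty$, keep $\sigma_n$ and $\delta_n$, and take $|\tilde r|^2=1/(\sqrt n\sigma_n)$.
\item If $n\sigma_n^6=O(1)$ and $t_n\le t_0$, take $\tilde\sigma=n^{-1/2}$, $\tilde\delta=0$ and $|\tilde r|=\bar r$.
\item If $n\sigma_n^6=O(1)$ and $t_n>t_0$, take $\tilde\sigma=\min\{\sigma_n,t_n^2/\sqrt n\}$, $\tilde\delta=\sigma_n\delta_n/\tilde\sigma$ and $|\tilde r|^2=1/(\sqrt n\tilde\sigma)$.
\end{itemize}
In the last case, $|\tilde\delta|=\max\{|\delta_n|,1/t_n\}$, $|\tilde r|^2\le\max\{\bar\delta/t_n,t_n^{-2}\}$, and $0\le\tilde\sigma|\tilde\delta|^2-\sigma_n|\delta_n|^2\le n^{-1/2}$. In the last two cases, the implied changes in $(\beta_0,s^2)$ tend to zero. In every case, then, $\tilde\theta_n\in\Theta$ for large $n$, $\Delta(\theta_n,\tilde\theta_n)=O(n^{-1/2})$, and $|\tilde r|\asymp\varrho_n$.

By Proposition \ref{prop:id}, the divergence between the two sample laws is at most a constant $C$. Every test between two such laws has an error probability of at least $\exp(-C)/4$ under one of them \citep[Theorem 2.2]{tsy}. Apply this to the test that selects the value of $|\rho_U|$ closer to the estimate. \qed

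\subsection{Proof of Theorem \ref{thm:pos}}

We first record two facts that are also used in the next proof. Let $D=\ell(\theta)-\ell(\theta_0)$. We have $E_{\theta_0}\exp(D)=1$ and
\[
|\exp(D)-1-D-D^2/2|\le|D|^3\{1+\exp(D)\}.
\]
By \eqref{eq:lip}, $E_{\theta_0}D=-\|D\|^2/2+O(\Delta^3)$. With $J_n(w)=\G_n(w)-\|w\|^2/2$, it follows that
\begin{equation}\label{eq:quad}
\ell_n(\theta)-\ell_n(\theta_0)=J_n(\sqrt nD)+O\bigl(n\Delta^3(\theta,\theta_0)\bigr).
\end{equation}
The second fact is Lemma 2.6 of \citet{kp}. Let a Gaussian process, not necessarily centered, have continuous paths on a $\sigma$-compact metric space, and let its increments between distinct points have positive variance. Then almost surely it attains its supremum at no more than one point.

We work with the versions in \eqref{eq:sko}. Since $\sigma_0>0$, \eqref{eq:basic} gives $\hat\theta_n-\theta_0=O(n^{-1/2})$. By \eqref{eq:quad}, the log-likelihood ratio at $\theta_0+g/\sqrt n$ converges to
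\[
g'\cI\cZ-\tfrac12g'\cI g,\qquad \cZ=(\cZ_1,\cZ_A)=\cI^{-1}\G(\nabla\ell(\theta_0)),
\]
uniformly over bounded sets of admissible $g$. On any bounded set and for large $n$, the admissible $g=(g_1,g_A)$ are exactly those with $g_A\in\{rr'\}$. The limit attains its maximum on this closed cone because $\cI$ is nonsingular, and the maximizer is unique by the second fact. Hence $\sqrt n(\hat\theta_n-\theta_0)$ converges to it. Maximizing first over $g_1$ gives the stated formula. The same argument applies to the restricted MLE.

Now let the frontier be linear and $\delta_0=0$. The residual $\varepsilon=s\zeta_1-\sigma T$ is then independent of $(W,e)$. By \eqref{eq:T}, the score in the direction $\dot A$ is $\frac12Q_{\dot A}E[T^2-1\mid\varepsilon]$. It has mean zero given $(W,e)$, so it is orthogonal to the first-stage scores. Each remaining term of the score for $\theta_1$ is a function of $\varepsilon$ times a function of $(W,e)$ that is affine in $e$. Since $Q_{\dot A}$ is orthogonal to the latter functions, $\cI_{1A}=0$. Moreover, $EQ_{\dot A}^2=2|\dot A|^2$. After rescaling $A$, the limit of the likelihood ratio statistic is
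\[
\max_r\{2r'\mathbb Mr-|r|^4\}=(\lambda_{\max})_+^2 . \qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:zero}}

We again use \eqref{eq:sko} and argue along a fixed sample path, on which constants may depend. Write $\varsigma=\sigma/\tau_0$, and note that $\Delta=\Delta(\theta,\theta_0)\asymp|\vartheta-\vartheta_0|+\sigma|\nu|+\sigma^3$.

\medskip
\emph{Step 1: the set $\cW$.} The score $a'S$ is that of a Gaussian model, and is a combination of $1$, $\xi$ and $\xi^2-1$ with coefficients depending on $(W,R)$. The coefficient of $1$ is the first-stage score, which vanishes only if the $(\Gamma,\Sigma)$ components of $a$ do. The coefficient of $\xi^2-1$ vanishes only if the $\tau^2$ component does. When both vanish, $a'S\in\xi\cL$. By Lemma \ref{lem:ind}, the components of $S$ are therefore linearly independent. Also $h$ is orthogonal to $S$, $f_\nu$, $u_x$ and $q_x$.

Lemma \ref{lem:ind}(i)--(iii) now shows that $\cW_2$, $\cW_4$ and $\cW_6$ are disjoint and that coordinates are unique. If $\cV$ is the finite-dimensional span of $\cW_4$, it also shows that
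\begin{equation}\label{eq:qV}
q_x\notin\cV\qquad\text{for all }x\in\cK\setminus\{0\}.
\end{equation}
The elements of $\cW$ have mean zero. We can thus apply the lemma of \citet{kp} on the disjoint union of the three coordinate sets, and $J$ has at most one maximizer on $\cW$.

\medskip
\emph{Step 2: the first-order limit.} By \eqref{eq:factor},
\[
D=(\vartheta-\vartheta_0)'S+\{\ell(\vartheta_0,\sigma,\nu)-\ell^0(\vartheta_0)\}+\OF(\Delta^2).
\]
We need two expansions of the term in braces:
\begin{align}
\ell(\vartheta_0,\sigma,\nu)-\ell^0(\vartheta_0)&=\varsigma f_\nu+\varsigma^3h+\OF(\sigma\Delta),\label{eq:e1}\\
\ell(\vartheta_0,\sigma,\nu)-\ell^0(\vartheta_0)&=\varsigma(u_\nu+q_\nu)+\varsigma^2b_\nu+\varsigma^3h+\OF\bigl(\sigma(\sigma+|\nu|)^3\bigr).\label{eq:e2}
\end{align}
The first follows by evaluating $B$ and $L$ in \eqref{eq:factor} at $\sigma=0$ and using \eqref{eq:herm}. The second follows by expanding $\partial_\sigma\ell$ to degree two in $(\sigma,\nu)$ and integrating in $\sigma$. Its coefficients can be read from \eqref{eq:herm}, because taking the logarithm only changes terms of degree at least four. Similarly,
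\begin{equation}\label{eq:f}
f_\nu=u_\nu+q_\nu+\OF(|\nu|^3).
\end{equation}

Consider a sequence in $\Theta$ with $\sqrt n\Delta=O(1)$. Along a subsequence,
\[
\sqrt n(\vartheta-\vartheta_0)\to a,\qquad \nu\to\nu^*,\qquad \sqrt n\varsigma\nu\to x\in\cK,\qquad \sqrt n\varsigma^3\to t .
\]
If $\nu^*\ne0$, then $\sqrt n\varsigma$ has a finite limit $t^*$, and \eqref{eq:e1} gives $\sqrt nD\to a'S+t^*f_{\nu^*}$. If $\nu^*=0$, then $\sqrt nD\to a'S+u_x+th$. In both cases the limit $w$ lies in $\cW$, and the error is $\OF(o(1))$. By \eqref{eq:quad}, the log-likelihood ratio tends to $J(w)$.

Conversely, every $w\in\cW$ is the limit of a full sequence. Take $\vartheta=\vartheta_0+a/\sqrt n$. On $\cW_2$, keep $\nu$ fixed and take $\varsigma=t/\sqrt n$. On $\cW_4$ and $\cW_6$, take $\varsigma=n^{-1/4}$ and $\varsigma=(t/\sqrt n)^{1/3}$ respectively, with $\nu=x/(\sqrt n\varsigma)$.

By \eqref{eq:basic}, the MLE has $\sqrt n\Delta=O(1)$. Each of its subsequential limits $w$ therefore maximizes $J$ on $\cW$. So $\hat w$ exists and is the only such limit.

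Let $w^*=a^{*\prime}S+u_{x^*}$ be the almost surely unique maximizer of $J$ on the closed cone $\cW_4$. It depends only on the restriction of $\G$ to $\cV$. Since $k\ge1$, $\cW_4$ contains a linear space strictly larger than the span of $S$, so $x^*\ne0$ almost surely. Since $h\perp\cV$, we have $(\hat a,\hat x)=(a^*,x^*)$ whenever $\hat w\in\cW_4\cup\cW_6$. In particular, $\hat w$ is not in the span of $S$, which rules out $\nu^*\ne0$ with $t^*=0$. Uniqueness of coordinates now gives $\sqrt n(\hat\vartheta_n-\vartheta_0)\to\hat a$, and proves (i) and (iii). If $\hat w\in\cW_4$, it gives
\begin{equation}\label{eq:mid}
x_n:=\sqrt n\hat\varsigma_n\hat\nu_n\to\hat x\ne0,\qquad \hat\nu_n\to0,\qquad \sqrt n\hat\varsigma_n^3\to0 .
\end{equation}

\medskip
\emph{Step 3: proof of (ii).} Let $\hat w\in\cW_4$. For small $\varepsilon>0$, the points
\[
\hat w+\varepsilon h\qquad\text{and}\qquad \hat a'S+\varepsilon^{-1}f_{\varepsilon\hat x}=\hat w+\varepsilon q_{\hat x}+\OF(\varepsilon^2)
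\]
belong to $\cW$. Hence $\Lambda(h)\le0$ and $\Lambda(q_{\hat x})\le0$. Both inequalities are almost surely strict. Indeed, $\Lambda(h)=\G(h)$ has a density. Also, by \eqref{eq:qV}, the variable $\G(q_{x^*})-\langle w^*,q_{x^*}\rangle$ is nondegenerate normal conditionally on the restriction of $\G$ to $\cV$. It follows that $\varphi$ is strictly concave and that
\begin{equation}\label{eq:coer}
\varphi(y)\le C-c_0\,\Omega(y),\qquad \Omega(y)=y^{-1}+y^3 .
\end{equation}
So $\hat y$ exists and is unique.

Put $\epsilon=n^{-1/4}$. The MLE lies on the curve
\[
\theta_n(y)=(\hat\vartheta_n,\ \tau_0\epsilon y,\ \epsilon x_n/y),\qquad y>0,
\]
at the point $y_n=\hat\varsigma_n/\epsilon$. By \eqref{eq:mid}, $\epsilon\,\Omega(y_n)\to0$. Also $\theta_n(\hat y)\in\Theta$ for large $n$. Let $w_n=\sqrt n(\hat\vartheta_n-\vartheta_0)'S+u_{x_n}$, which tends to $\hat w$ and does not depend on $y$. For $y\in\{y_n,\hat y\}$, \eqref{eq:e2} gives
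\[
\sqrt nD=w_n+\epsilon\,(y^{-1}q_{x_n}+y\,b_{x_n}+y^3h)+\OF\bigl(\epsilon^2\Omega(y)^2\bigr).
\]
Here we used $1+y^{-2}+y^4\le C\,\Omega(y)^2$. The remainder in \eqref{eq:quad} is $O(\epsilon^2)$. Substituting, we obtain for both values of $y$
\[
\ell_n(\theta_n(y))-\ell_n(\theta_0)=J_n(w_n)+\epsilon\,\{\varphi(y)+o(\Omega(y))\}.
\]
The term $J_n(w_n)$ cancels when the two values are compared. Since $\theta_n(y_n)$ is the MLE,
\[
\varphi(y_n)+o(\Omega(y_n))\ge\varphi(\hat y)+o(1).
\]
By \eqref{eq:coer}, $\Omega(y_n)$ is bounded, and then $y_n\to\hat y$. This proves (ii).

\medskip
\emph{Step 4: each case has positive probability.} Let $v$ be a mean-zero element of the span of $\cF$. By the Cameron--Martin formula, $\G+\varepsilon^{-2}\langle v,\cdot\rangle$ and $\G$ have equivalent laws. As the sets $\cW_j$ are cones, the maximizer for the shifted process lies in the same cone as the maximizer $w_\varepsilon$ on $\cW$ of
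\[
J^\varepsilon(w)=\varepsilon^2\G(w)-\tfrac12\|w-v\|^2 .
\]
It therefore suffices to find, for each $j$, a choice $v=v_\varepsilon$ such that almost surely $w_\varepsilon\in\cW_j$ for all small $\varepsilon$ in a given sequence tending to zero.

By \eqref{eq:f} and Step 1, the closure of $\{f_\nu/|\nu|:\nu\in\cN\setminus\{0\}\}$ is compact and does not meet the span of $S$. Hence $|a|+t|\nu|\le C\|w\|$ on $\cW_2$, and $|\G(w)|\le C\|w\|$ on $\cW$. It follows that $w_\varepsilon\to v_0$ whenever $v_\varepsilon\to v_0\in\cW$. For $j=2$, take $v=f_\nu$ with $\nu\ne0$, which lies outside the closed set $\cW_4\cup\cW_6$. For $j=6$, take $v=h$, which is orthogonal to $\cW_2\cup\cW_4$.

For $j=4$, fix $x_0\in\cK\setminus\{0\}$. Let $q^\circ$ be the residual of $q_{x_0}$ from projection on $\cV$, which is nonzero by \eqref{eq:qV}. Take $v_\varepsilon=u_{x_0}-\varepsilon(h+q^\circ)$. Up to a constant,
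\[
J^\varepsilon(w)=\varepsilon^2\G(w)-\varepsilon\langle h+q^\circ,w\rangle-\tfrac12\|w-u_{x_0}\|^2 .
\]
Once $\varepsilon\G(h)<\|h\|^2$, deleting the term $th$ from an element of $\cW_6$ increases $J^\varepsilon$. Hence $w_\varepsilon\notin\cW_6$.

Suppose that $w_\varepsilon=a'S+tf_\nu\in\cW_2$ along a subsequence. Since $w_\varepsilon\to u_{x_0}$, Step 1 forces $a\to0$, $\nu\to0$ and $t\nu\to x_0$. By \eqref{eq:f},
\[
w_\varepsilon=w^\circ+t^{-1}\tilde q,\qquad w^\circ=a'S+u_{t\nu}\in\cW_4,\qquad \tilde q=q_{x_0}+\OF(o(1)),\qquad \tilde q\perp h .
\]
Put $g=w^\circ-u_{x_0}\in\cV$ and
\[
\gamma=\varepsilon^2\G(\tilde q)-\varepsilon\langle q^\circ,\tilde q\rangle=-\varepsilon\|q^\circ\|^2(1+o(1)).
\]
By \eqref{eq:qV}, $\|g\|\le C\|w_\varepsilon-u_{x_0}\|$. The inequality $J^\varepsilon(w_\varepsilon)\ge J^\varepsilon(u_{x_0})$ gives
\[
\tfrac12\|w_\varepsilon-u_{x_0}\|^2\le\varepsilon^2\G(g)+\gamma/t\le C\varepsilon^2\|g\|,
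\]
so $\|g\|=O(\varepsilon^2)$. But then
\[
J^\varepsilon(w_\varepsilon)-J^\varepsilon(w^\circ)\le t^{-1}\{\gamma-\langle g,\tilde q\rangle\}<0
\]
for small $\varepsilon$, a contradiction. Thus $w_\varepsilon\in\cW_4$ for all small $\varepsilon$.

\medskip
\emph{Step 5: the likelihood ratio.} Step 2, applied also to the MLE restricted to $\sigma=0$, gives the limit $2J(\hat w)-2\max_aJ(a'S)$. Maximizing over $a$ replaces each function by its residual from projection on $S$. The supremum over $\cW_2$ is then the first entry of \eqref{eq:LR}.

For a linear frontier, the coefficients of $\xi$ in $S$ and in $u_{(\delta,0)}$ are affine in $e$. So $u_{(0,A)}=-\kappa\xi Q_A/2$ is orthogonal to both, and $\|u_{(0,A)}\|^2=|A|^2/\pi$. The maximization over $\cW_4\cup\cW_6$ therefore splits into three independent problems. They are over the $k$-dimensional space $\{u_{(\delta,0)}^\perp\}$, the cone $\{u_{(0,rr')}\}$, and the ray $\{th:t\ge0\}$. The corresponding maxima of $2J$ are $\chi_k^2$, $(\lambda_{\max})_+^2$ and $\zeta_+^2$. This proves \eqref{eq:LR}. \qed

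\end{document}
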